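\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\ba}{b_{\mathrm{add}}}
\newcommand{\bc}{b_{\mathrm{cl}}}

\title{Nearly reproducible randomization of the e-BH procedure,\\ and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomization enlarges the discovery set of the e-BH procedure, but two runs on the same data may then disagree. We study what remains of the improvement when their expected Jaccard distance must be at most $\varepsilon$. We give two explicit procedures that meet this requirement on every dataset, keep every e-BH discovery, and control the false discovery rate (FDR) under arbitrary dependence. On every dataset they are optimal up to a factor of $4$ in $\varepsilon$ and an expected fraction $\varepsilon$ of the discoveries: the first among stochastic rounding schemes, the second among symmetric procedures whose FDR bound scales with the null means. When the e-values have a regular limiting distribution with local tail index $\gamma\in(0,1)$ at the e-BH threshold, the largest relative gain in discoveries of stochastic rounding over e-BH is $(1+o(1))\sqrt{\gamma\varepsilon}/(1-\gamma)$ as $\varepsilon\to0$. Finally, in any model, a level $\alpha$ procedure that meets the requirement is within expected Jaccard distance $O(\sqrt\varepsilon)$ of a deterministic one of level $\alpha+O(\min\{\varepsilon,\alpha\sqrt\varepsilon\})$. For compound e-values this order is necessary, and we find the exact constant when $\alpha\ll\sqrt\varepsilon\ll1$.
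\end{abstract}

\tableofcontents

\section{Introduction}

Consider $K$ hypotheses, of which those in an unknown set $\Ncal\subseteq[K]:=\{1,\dots,K\}$ are true. A procedure that reports the discovery set $R$ has false discovery rate
\[
\FDR:=\E[\FDP_\Ncal(R)],\qquad \FDP_S(R):=\frac{|R\cap S|}{|R|},
\]
where $0/0:=0$ throughout. We want $\FDR\le\alpha$ for a given $\alpha\in(0,1)$. The inputs are arbitrarily dependent nonnegative variables $X_1,\dots,X_K$. They are \emph{e-values} if $\E[X_i]\le1$ for each $i\in\Ncal$, and \emph{compound e-values} if only $\sum_{i\in\Ncal}\E[X_i]\le K$. With $X_{[i]}$ denoting the $i$th largest input, the e-BH procedure \citep{wr} rejects the $k^*$ largest, where
\[
k^*:=\max\{k\in[K]:X_{[k]}\ge K/(\alpha k)\},\qquad\max\emptyset:=0.
\]
It controls the FDR under either assumption.

\citet{xr} showed that stochastically rounding the e-values improves e-BH without losing any of its discoveries. Their U-eBH procedure, for example, runs e-BH on $(X_1/U,\dots,X_K/U)$ for an independent uniform variable $U$. The drawback is that the reported discoveries depend on $U$. Xu and Ramdas examine this in simulations, plotting power against the Jaccard similarity of repeated runs. They also try two ways of averaging over runs. One returns to e-BH in the limit, and the other loses almost all power in their experiments.

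This paper asks how reproducible such procedures can be made, and at what cost. The obvious compromise is to randomize only with a small probability, which gives a gain proportional to the disagreement between runs. One can do much better. Take the $gk^*$ hypotheses just below the e-BH threshold, for a small $g$. If the e-values are spread smoothly, each falls short of the threshold by a relative amount of order $g$, so it needs to be left out with probability only of order $g$. The relative gain is then of order $g$, while two runs disagree on a fraction of order $g^2$ of their discoveries. We prove that this accounting is correct and give matching lower bounds.

\paragraph{A note on measuring reproducibility}
The Jaccard distance $d(A,B):=|A\triangle B|/|A\cup B|$ is a metric on finite sets \citep{lw}. The \emph{instability} of a random set $R$ is
\[
\iota(R):=\E[d(R,R')],\qquad R'\text{ an independent copy of }R.
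\]
We always compute it with the data held fixed, so the similarity index of \citet{xr} estimates $1-\iota$. We call a procedure \emph{$\varepsilon$-reproducible} if its output has instability at most $\varepsilon$ on every dataset.

\subsection{Summary of contributions}

Let $U$ be uniform on $(0,1)$ and independent of the data.

\begin{enumerate}
\item \textit{Reproducible improvements of e-BH.} Put $G_i(m):=\frac\alpha K\sum_{j\le m}\min(X_{[i]},X_{[j]})$. The truncated procedure T-eBH takes the largest $m$ with
\[
\frac1m\sum_{i\le m}\big(1-G_i(m)\big)_+\le\frac\varepsilon2,
\]
and rejects the hypothesis of rank $i\le m$ when $U\le G_i(m)$. It is $\varepsilon$-reproducible, contains e-BH, and controls the FDR for compound e-values (Theorem~\ref{thm:t}). A second procedure, CT-eBH, has the same properties for ordinary e-values and also exploits closure (Theorem~\ref{thm:ct}).

\item \textit{A lower bound on every dataset.} An explicit function of the e-values, the deficit, bounds instability from below (Theorem~\ref{thm:lower}). As a result, for any stochastic rounding scheme with instability at most $\varepsilon/4$, the expected fraction of its discoveries in excess of the number made by T-eBH is at most $3\varepsilon/4$. CT-eBH has the same guarantee against every symmetric procedure whose FDR bound scales with the null means (Theorem~\ref{thm:opt}).

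\item \textit{A square-root law.} Suppose that the e-values have a regular limiting distribution, with local tail index $\gamma\in(0,1)$ at the e-BH threshold. As $K\to\infty$ and then $\varepsilon\to0$, the largest relative gain in expected discoveries of $\varepsilon$-reproducible rounding over e-BH is
\[
(1+o(1))\,\frac{\sqrt{\gamma\varepsilon}}{1-\gamma},
\]
and T-eBH attains it (Theorem~\ref{thm:sqrt}).

\item \textit{The price of derandomization.} Let $\varepsilon\le1/16$. In any model, an $\varepsilon$-reproducible procedure of level $\alpha$ is within expected Jaccard distance $5\sqrt\varepsilon$ of a deterministic procedure of level
\[
\min\Big\{\alpha+\varepsilon,\ \frac{\alpha}{1-\sqrt\varepsilon-\varepsilon}\Big\}
\]
(Theorem~\ref{thm:derand}). At levels up to $1/2$, an increase that is smaller by a constant factor can force every deterministic procedure for compound e-values to reject nothing, on a dataset where T-eBH rejects arbitrarily many hypotheses. The same holds for symmetric deterministic procedures with ordinary e-values (Theorem~\ref{thm:sharp}).
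\end{enumerate}

Section~\ref{sec:budgets} introduces budgets and deficits. Section~\ref{sec:procedures} constructs the procedures, Section~\ref{sec:lower} proves the lower bound and the square-root law, and Section~\ref{sec:derand} treats derandomization.

\subsection{Related work}

The two ends of our trade-off have been studied. With no constraint on instability, \citet{bb} and \citet{br} solved the optimal rounding problem of \citet{xr}. We use the resulting rule as a building block (Fact~\ref{fact:bb}). Bai and Ramdas also derived RC-eBH, which maximizes expected discoveries under the weaker constraints of the closed e-BH procedure of \citet{closure}. At instability zero, \citet{sw} give complete classes of deterministic procedures. We know of no earlier result on how many discoveries are attainable between these ends. Limits on the stability of feature selection that follow from error and power requirements, a related question, are studied in arXiv:2612.31638.

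Several of our tools have precedents. \citet{fl} restore FDR control by randomly pruning a candidate set. Shortfalls from the e-BH threshold also appear in the donation procedures of \citet{xfr}. The weights of CT-eBH come from the greedy algorithm of \citet{edmonds}. The deterministic procedure in Theorem~\ref{thm:derand}(b) is the e-value averaging method of \citet{rb} and \citet{iwr}. Our contribution there is to determine how much its level must be raised.

\section{Budgets and deficits}\label{sec:budgets}

Fix an input $x\in[0,\infty)^K$. We label the hypotheses so that $x_1\ge\dots\ge x_K$, breaking ties by their original indices, and put $y_i:=\alpha x_i/K$. The e-BH set is then $[k^*]$, and $y_i\ge1/k^*$ for $i\le k^*$. For a vector $w$, write $w(S):=\sum_{i\in S}w_i$.

\subsection{Two budgets}

The \emph{share} of hypothesis $i$ in a random set $R$ is $\sigma_i:=\E[\ind{i\in R}/|R|]$, with the data held fixed. Thus $\sigma(S)=\E[\FDP_S(R)]$. Define the additive and closure \emph{budgets}
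\[
\ba(S):=y(S),\qquad \bc(S):=\min_{N\supseteq S}\frac{\alpha\,x(N)}{|N|},\qquad\bc(\emptyset):=0,
\]
and note that $\ba\le\bc$. Adapting the terminology of \citet{bb}, we call $R$ \emph{$b$-certified} at $x$ if $\sigma(S)\le b(S)$ for all $S\subseteq[K]$.

A procedure that is $b$-certified at every input has $\FDR\le\E[b(\Ncal)]$. This is at most $\alpha$ for compound e-values when $b=\ba$, and for e-values when $b=\bc$. By a \emph{stochastic rounding scheme} we mean e-BH applied to a nonnegative random vector $\widetilde X$ with $\E[\widetilde X_i\mid X=x]\le x_i$. Every such scheme is $\ba$-certified, because $\ind{i\in R}/|R|\le\alpha\widetilde X_i/K$. Closed e-BH and RC-eBH are $\bc$-certified by construction.

Certification is also close to necessary. Call a procedure \emph{valid} if $\FDR\le\alpha$ for every $\Ncal$ and every law of $X$ satisfying the assumption in force (e-values or compound e-values). Call it \emph{proportional} if, for every $\mu\in(0,1]$, it has $\FDR\le\mu\alpha$ whenever $X/\mu$ satisfies that assumption. All the procedures just named are proportional. Call it \emph{symmetric} if permuting the input permutes the law of the output in the same way.

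\begin{proposition}\label{prop:necessary}
Consider a procedure that is valid for compound e-values, with $b=\ba$, or one that is symmetric and valid for e-values, with $b=\bc$. At every input, $\sigma(S)\le\max\{\alpha,b(S)\}$ for all $S$. If the procedure is proportional, then it is $b$-certified.
\end{proposition}

We need two properties of the budgets. Both this lemma and Proposition~\ref{prop:necessary} are proved in Appendix~\ref{sec:omitted}.

\begin{lemma}\label{lem:budget}
Let $b\in\{\ba,\bc\}$.
\begin{enumerate}
\item[(a)] If there is an injection $\phi:S\to T$ with $x_i\le x_{\phi(i)}$ for all $i\in S$, then $b(S)\le b(T)$.
\item[(b)] The function $b$ is submodular.
\end{enumerate}
\end{lemma}

\subsection{The deficit}

For $m>k^*$, let $B_{m,s}:=\{m-s+1,\dots,m\}$ be the $s$ weakest of the top $m$ hypotheses. Define
\[
\Delta(m):=\max_{0\le s\le m-k^*}\Big\{\frac sm-b(B_{m,s})\Big\},\qquad\beta_m:=1-\frac{k^*}m,
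\]
and set $\Delta(m):=\beta_m:=0$ for $m\le k^*$. The \emph{deficit} $\Delta(m)$ measures how far rejecting all of $[m]$ would exceed the budget. The quantity $\beta_m$ is the fraction of $[m]$ that e-BH does not reject, and it is nondecreasing in $m$. For the additive budget and $m>k^*$,
\begin{equation}\label{eq:add}
\Delta(m)=\sum_{i\le m}\Big(\frac1m-y_i\Big)_+,
\end{equation}
since the summands are nondecreasing in $i$ and vanish for $i\le k^*$.

\section{Truncation makes randomized e-BH reproducible}\label{sec:procedures}

We begin with the rule that converts a vector of shares into a random set.

\begin{fact}[{\citealp[Theorem 4.1]{bb}; see also \citealp{br}}]\label{fact:bb}
For $w\in[0,\infty)^K$, the random set $\Gamma(w):=\{i:U\le\sum_j\min(w_i,w_j)\}$ has shares $\sigma_i\le w_i$.
\end{fact}

To see this, sort $w$ decreasingly and put $w_{K+1}=0$. Then $\Gamma(w)$ is an initial segment and $\PP(|\Gamma(w)|=k)\le k(w_k-w_{k+1})$. Dividing by $k$ and summing over $k\ge i$ gives the bound.

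When $w$ is nearly uniform on $[m]$, this set is nearly all of $[m]$.

\begin{lemma}\label{lem:miss}
Let $m>k^*$, and let $w\ge0$ vanish outside $[m]$ and satisfy $\sum_{i\le m}(1/m-w_i)_+=\Delta(m)$. Then $R_m:=[k^*]\cup\Gamma(w)$ is a subset of $[m]$, and
\[
L(m):=1-\frac{\E|R_m|}m\le(1+\beta_m)\Delta(m),\qquad\iota(R_m)\le2L(m).
\]
\end{lemma}

\begin{proof}
The inclusion holds because $U>0$. Put $\delta_i:=(1/m-w_i)_+$. For $i,j\le m$ we have $\min(w_i,w_j)\ge1/m-\delta_i-\delta_j$, so
\[
\PP(i\notin R_m)\le m\delta_i+\Delta(m).
\]
Summing over $k^*<i\le m$ and dividing by $m$ proves the first inequality. The second follows from the triangle inequality, since $L(m)=\E[d(R_m,[m])]$.
\end{proof}

Put $R_{k^*}:=[k^*]$ and $L(k^*):=0$. Given weights for each $m>k^*$, both of our procedures output
\begin{equation}\label{eq:proc}
\Dcal_\varepsilon:=R_{m_\varepsilon},\qquad m_\varepsilon:=\max\{m\in\{k^*,\dots,K\}:L(m)\le\varepsilon/2\}.
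\end{equation}
The cutoff $m_\varepsilon$ depends on the data but not on $U$.

\subsection{Warm-up: the T-eBH procedure}

The \emph{T-eBH procedure} is \eqref{eq:proc} with $b=\ba$ and $w_i=y_i\ind{i\le m}$. Here $\Gamma(w)$ already contains $[k^*]$, so this agrees with the description in the introduction.

\begin{theorem}\label{thm:t}
For every $\varepsilon\ge0$, T-eBH is $\ba$-certified, and hence has $\FDR\le\alpha$ for arbitrarily dependent compound e-values. It is $\varepsilon$-reproducible, it contains the e-BH set, and $\E|\Dcal_\varepsilon|\ge(1-\varepsilon/2)m_\varepsilon$ at every input.
\end{theorem}

\begin{proof}
Certification is Fact~\ref{fact:bb}. By \eqref{eq:add}, Lemma~\ref{lem:miss} applies, and it gives the other claims.
\end{proof}

\begin{remark}[p-values]
The procedure of \citet{by} is e-BH applied to calibrated p-values \citep[see][]{xr}. Applying T-eBH to the same calibrated values gives an $\varepsilon$-reproducible procedure for arbitrarily dependent p-values that keeps all of its discoveries. We do not claim that it is optimal among p-value procedures.
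\end{remark}

\subsection{Combining truncation and closure: CT-eBH}

Now take $b=\bc$. For $m>k^*$ and $0\le s\le m-k^*$, let
\[
\Delta_{m,s}:=\max_{0\le t\le s}\{t/m-\bc(B_{m,t})\}.
\]
The \emph{CT-eBH procedure} is \eqref{eq:proc} with $w_i=1/m$ for $i\le k^*$, $w_i=0$ for $i>m$, and
\[
w_{m-s+1}:=\frac1m-(\Delta_{m,s}-\Delta_{m,s-1}),\qquad1\le s\le m-k^*.
\]

\begin{theorem}\label{thm:ct}
For every $\varepsilon\ge0$, CT-eBH is $\bc$-certified, and hence has $\FDR\le\alpha$ for arbitrarily dependent e-values. It is $\varepsilon$-reproducible, it contains the e-BH set, and $\E|\Dcal_\varepsilon|\ge(1-\varepsilon/2)m_\varepsilon$ at every input.
\end{theorem}

\begin{proof}
The set $R_{k^*}$ is certified, so fix $m>k^*$ and write $B_s:=B_{m,s}$. We first show that the weights respect the budget outside $[k^*]$. Define
\[
f(S):=\min_{T\subseteq S}\Big\{\bc(T)+\frac{|S|-|T|}m\Big\}.
\]
This function is submodular. Indeed, if $T,T'$ are minimizers for $S,S'$, use $T\cup T'$ for $S\cup S'$ and $T\cap T'$ for $S\cap S'$, and apply Lemma~\ref{lem:budget}(b). By Lemma~\ref{lem:budget}(a),
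\[
f(B_s)=\min_{t\le s}\Big\{\bc(B_t)+\frac{s-t}m\Big\}=\frac sm-\Delta_{m,s},
\]
and this is nondecreasing in $s$. Hence $w_{m-s+1}=f(B_s)-f(B_{s-1})$ lies in $[0,1/m]$. For $S\subseteq[m]\setminus[k^*]$, submodularity gives
\begin{equation}\label{eq:greedy}
w(S)\le\sum_{s=1}^{m-k^*}\big(f(S\cap B_s)-f(S\cap B_{s-1})\big)=f(S)\le\bc(S).
\end{equation}

Next, let $\sigma$ be the shares of $R_m$. Certification follows if $|N|\sigma(N)\le\alpha x(N)$ for every $N$. Split $N$ into $N_1:=N\cap[k^*]$ and $N_2:=N\setminus[k^*]$, and put $\theta:=\sigma(N_2)\le1$. Adding $[k^*]$ to $\Gamma(w)$ cannot increase a share outside $[k^*]$. Fact~\ref{fact:bb} and \eqref{eq:greedy} therefore give $\theta\le\bc(N_2\cap[m])$, so $|N_2|\theta\le\alpha x(N_2)$. This settles the case $N_1=\emptyset$.

Otherwise, the inequality $k^*/|R_m|+\FDP_{N_2}(R_m)\le1$ yields $\sigma(N_1)\le|N_1|(1-\theta)/k^*$. Thus
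\[
|N|\sigma(N)\le|N_1|\Big(\frac{|N|}{k^*}(1-\theta)+\theta\Big)+|N_2|\theta\le|N_1|\frac K{k^*}+\alpha x(N_2)\le\alpha x(N),
\]
where the last step uses $\alpha x_i\ge K/k^*$ for $i\le k^*$.

Finally, $\sum_{i\le m}(1/m-w_i)_+$ telescopes to $\Delta(m)$, and Lemma~\ref{lem:miss} gives the other claims.
\end{proof}

\section{The deficit bounds instability from below}\label{sec:lower}

Lemma~\ref{lem:miss} reaches about $m$ discoveries with instability at most $2(1+\beta_m)\Delta(m)$. The next result is a converse. It does not assume that $R$ contains the e-BH set or respects the order of the e-values.

\begin{theorem}\label{thm:lower}
Let $b\in\{\ba,\bc\}$. At every input, every $b$-certified random set $R$ satisfies
\[
\iota(R)\ge\E\left[\frac{2\Delta(|R|)}{1+\beta_{|R|}}\right].
\]
\end{theorem}

At a given size $m$, the two expressions differ by the factor $(1+\beta_m)^2$. This is at most $4$, and it tends to $1$ when the relative gain over e-BH is small. The proof rests on an inequality that treats removed and added hypotheses differently.

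\begin{lemma}\label{lem:key}
Let $M$ be a set of size $m\ge1$, and let $a\in[0,1]^M$ satisfy $a(M)\le\beta m$. For any random set $R$ with shares $\sigma$,
\[
\sum_{i\in M}a_i\Big(\frac1m-\sigma_i\Big)\le\E\left[\frac{|M\setminus R|+\beta|R\setminus M|}{|M\cup R|}\right].
\]
\end{lemma}

\begin{proof}
Put $n:=|M\cup R|=m+|R\setminus M|$. For $i\in M$,
\[
\frac1m-\frac{\ind{i\in R}}{|R|}\le\frac1m-\frac{\ind{i\in R}}n=\frac{\ind{i\notin R}}n+\frac{|R\setminus M|}{mn}.
\]
Multiply by $a_i$, sum over $i\in M$, and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a set $M$ of size $m>k^*$, and let $s$ attain the maximum defining $\Delta(m)$. Let $S$ consist of the $s$ largest indices in $M$. The $j$th largest of these is at least $m-j+1$, so Lemma~\ref{lem:budget}(a) gives $\sigma(S)\le b(S)\le b(B_{m,s})$. Since $s\le\beta_mm$, Lemma~\ref{lem:key} with $a$ the indicator of $S$ gives
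\begin{equation}\label{eq:center}
\Delta(m)\le\E\left[\frac{|M\setminus R|+\beta_m|R\setminus M|}{|M\cup R|}\right].
\end{equation}
This is trivially true for $m\le k^*$ as well.

Take $M$ to be an independent copy $R'$ of $R$. Put $h:=\beta_{|R|}/(1+\beta_{|R|})$, and define $h'$ from $R'$ in the same way. Then
\begin{align*}
\E\left[\frac{2\Delta(|R'|)}{1+\beta_{|R'|}}\right]
&\le2\,\E\left[\frac{(1-h')|R'\setminus R|+h'|R\setminus R'|}{|R\cup R'|}\right]\\
&=\E\left[\frac{|R\triangle R'|-(h-h')(|R|-|R'|)}{|R\cup R'|}\right].
\end{align*}
The equality comes from exchanging $R$ and $R'$ in one of the two copies of the expectation. Since $h$ is a nondecreasing function of $|R|$, the subtracted term is nonnegative. The right side is therefore at most $\iota(R)$.
\end{proof}

\subsection{Near-optimality at every input}

\begin{theorem}\label{thm:opt}
Let $\Dcal_\varepsilon$ be T-eBH with $b=\ba$, or CT-eBH with $b=\bc$. At every input, every $b$-certified random set $R$ with $\iota(R)\le\varepsilon/4$ satisfies
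\[
\E\left[\frac{(|R|-m_\varepsilon)_+}{|R|}\right]\le\frac\varepsilon4
\qquad\text{and}\qquad
\E\left[\frac{(|R|-|\Dcal_\varepsilon|)_+}{|R|}\right]\le\frac{3\varepsilon}4,
\]
under any coupling of $R$ and $\Dcal_\varepsilon$. The same conclusions hold for the valid procedures of Proposition~\ref{prop:necessary}, proportional or not, at inputs where $\iota(R)\le\varepsilon/4-\alpha$.
\end{theorem}

\begin{proof}
Since $\iota(R)$ is an average of $\E[d(R,M)]$ over sets $M$, some $M$ has $\E[d(R,M)]\le\iota(R)$. Put $m:=|M|$. By \eqref{eq:center}, $\Delta(m)\le\varepsilon/4$. For a procedure that is only valid, the bound $\sigma(S)\le b(S)+\alpha$ adds $\alpha$ to the right side of \eqref{eq:center}, and again $\Delta(m)\le\varepsilon/4$.

Either $m\le k^*$, or Lemma~\ref{lem:miss} gives $L(m)\le\varepsilon/2$. In both cases $m\le m_\varepsilon$. The first claim follows because $(|R|-m)_+/|R|\le d(R,M)$. For the second, $\Dcal_\varepsilon\subseteq[m_\varepsilon]$ implies
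\[
\frac{(|R|-|\Dcal_\varepsilon|)_+}{|R|}\le\frac{(|R|-m_\varepsilon)_+}{|R|}+d(\Dcal_\varepsilon,[m_\varepsilon]),
\]
and the last term has expectation $L(m_\varepsilon)\le\varepsilon/2$.
\end{proof}

Taking $\varepsilon=0$ shows that CT-eBH then returns a closed e-BH set of the largest possible size. For $\varepsilon>0$ its cutoff is at least that size, although its output need not contain that set.

\subsection{The square-root law for stochastic rounding}

Consider a sequence of sorted inputs $x^{(K)}$ and a continuous nonincreasing function $Q:(0,1]\to[0,\infty)$ that satisfy the following conditions.
\begin{enumerate}
\item[(A1)] For each $u\in(0,1)$, $x^{(K)}_{\lceil uK\rceil}\to Q(u)$ as $K\to\infty$.
\item[(A2)] For some $r\in(0,1)$, we have $\alpha rQ(r)=1$, and $\alpha uQ(u)<1$ for all $u\in(r,1]$.
\item[(A3)] $Q$ is differentiable at $r$, with $Q'(r)=-Q(r)/(\gamma r)$ for some $\gamma\in(0,1)$.
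\end{enumerate}
Condition (A1) holds almost surely for i.i.d.\ inputs with upper quantile function $Q$. If their law has survival function $\bar F$ and a continuous positive density $p$, then $\gamma=tp(t)/\bar F(t)$ at the limiting e-BH threshold $t=Q(r)$. The condition $\gamma<1$ says that $Q$ crosses the e-BH boundary transversally.

\begin{theorem}\label{thm:sqrt}
Assume (A1)--(A3). Let $g_K(\varepsilon):=\E|\Dcal_\varepsilon|/k^*-1$ be the relative gain of T-eBH at $x^{(K)}$. Let $g_K^*(\varepsilon)$ be the supremum of $\E|R|/k^*-1$ over all $\ba$-certified $R$ with $\iota(R)\le\varepsilon$. As $\varepsilon\downarrow0$, both $\liminf_Kg_K(\varepsilon)$ and $\limsup_Kg_K^*(\varepsilon)$ equal
\[
(1+o(1))\,\frac{\sqrt{\gamma\varepsilon}}{1-\gamma}.
\]
\end{theorem}

\begin{proof}
By (A3), $\alpha uQ(u)>1$ for $u$ slightly below $r$, so $\liminf k^*/K\ge r$. If $k/K\to q>r$, then (A1), monotonicity and the continuity of $Q$ give $\limsup ky_k\le\alpha qQ(q)<1$. Hence $k^*/K\to r$.

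If $m\ge k^*$ and $m/K\to q\in[r,1]$, then $\beta_m\to1-r/q$. By \eqref{eq:add} and bounded convergence,
\[
\Delta(m)\to\psi(q):=\int_r^q\Big(\frac1q-\alpha Q(u)\Big)_+du.
\]
The function $\psi$ is continuous, and it is positive on $(r,1]$ by (A2). Substituting $q=r(1+g)$ and $u=r(1+s)$ and using (A3), we get, as $g\downarrow0$,
\begin{equation}\label{eq:quad}
\psi(r(1+g))=\int_0^g\Big(\frac s\gamma-g\Big)_+ds+o(g^2)=\frac{(1-\gamma)^2}{2\gamma}g^2+o(g^2).
\end{equation}

We first bound $g_K$ from below. If $2(2-r/q)\psi(q)<\varepsilon$, then Lemma~\ref{lem:miss} gives $\liminf m_\varepsilon/K\ge q$. So $\liminf_Kg_K(\varepsilon)\ge(1-\varepsilon/2)q/r-1$. By \eqref{eq:quad}, we may take $q/r-1=(1-o(1))\sqrt{\gamma\varepsilon}/(1-\gamma)$.

To bound $g_K^*$ from above, fix $t>1$. Let $m$ be the largest integer in $\{k^*,\dots,K\}$ with $2\Delta(m)/(1+\beta_m)\le t\varepsilon$. For any $R$ in the supremum, Theorem~\ref{thm:lower} and Markov's inequality give $\PP(|R|\le m)\ge1-1/t$. Therefore
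\[
\varepsilon\ge2\,\E\big[d(R,R')\ind{|R'|\le m<|R|}\big]\ge2\Big(1-\frac1t\Big)\frac{\E(|R|-m)_+}K,
\]
and so $\E|R|/K\le m/K+t\varepsilon/(2t-2)$.

Every limit point $q$ of $m/K$ satisfies $2\psi(q)/(2-r/q)\le t\varepsilon$. Since $\psi$ is continuous and positive on $(r,1]$, such $q$ tend to $r$ as $\varepsilon\downarrow0$. Then \eqref{eq:quad} gives $q/r-1\le(1+o(1))\sqrt{t\gamma\varepsilon}/(1-\gamma)$. Consequently,
\[
\limsup_{\varepsilon\downarrow0}\ \limsup_K\ \frac{g_K^*(\varepsilon)}{\sqrt\varepsilon}\le\frac{\sqrt{t\gamma}}{1-\gamma}.
\]
Letting $t\downarrow1$ and noting that $g_K\le g_K^*$ completes the proof.
\end{proof}

For a sense of scale, take likelihood ratio e-values for $N(0,1)$ against $N(3,1)$, with $30\%$ non-nulls and $\alpha=0.05$. Then $Q(r)\approx155$ and $\gamma\approx0.31$, so the leading term is about $0.8\sqrt\varepsilon$. At a Jaccard similarity of $99\%$, this term amounts to $8\%$ more discoveries.

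\begin{remark}[Randomizing rarely gives only a linear gain]
Assume (A1)--(A3), and run U-eBH with probability $p$ and e-BH otherwise. There are constants $c,\eta>0$ such that, for large $K$, U-eBH makes at least $(1+2c)k^*$ discoveries when $U\le1/2$, and at most $(1+c)k^*$ when $U\ge1-\eta$. The mixture therefore has instability at least a constant times $p$, while its relative gain is at most $pK/k^*$. Its gain at instability $\varepsilon$ is thus $O(\varepsilon)$.
\end{remark}

\begin{remark}[The role of closure]
Theorem~\ref{thm:sqrt} concerns the additive budget. For ordinary e-values, closure can secure part of the same gain deterministically. Indeed, $\bc(S)\ge\ba(S)+\alpha x_K(1-|S|/K)$ for nonempty $S$, so closed e-BH can reject $[m]$ whenever the additive deficit \eqref{eq:add} is at most $\alpha x_K(1-m/K)$. We do not claim a square-root gain over closed e-BH under (A1)--(A3). That comparison is governed by Theorems~\ref{thm:lower} and~\ref{thm:opt} with $b=\bc$.
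\end{remark}

\section{The price of derandomization}\label{sec:derand}

We now allow any statistical model and any procedure, which need not use e-values. Shares are computed conditionally on the data, so $\FDR=\E[\sigma(\Ncal)]$.

\begin{theorem}\label{thm:derand}
Let $R$ be an $\varepsilon$-reproducible procedure with $\FDR\le\alpha$, where $0<\varepsilon\le1/16$.
\begin{enumerate}
\item[(a)] Some deterministic procedure $M$ has $\FDR\le\alpha+\varepsilon$ and satisfies $\E[d(R,M)]\le\varepsilon$ on every dataset.
\item[(b)] Put $\delta:=\sqrt\varepsilon+\varepsilon$. Let $D$ be the union of all sets $A$ such that $\sigma_i\ge(1-\delta)/|A|$ for every $i\in A$. The deterministic procedure $D$ has $\FDR\le\alpha/(1-\delta)$ and satisfies $\E[d(R,D)]\le5\sqrt\varepsilon$ on every dataset.
\end{enumerate}
\end{theorem}

The set $D$ is e-BH at level $\alpha/(1-\delta)$ applied to the compound e-values $K\sigma_i/\alpha$. With $\delta=0$, this is the limit of the averaging method that loses almost all power in the experiments of \citet{xr}.

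\begin{proof}
Fix the data and write $\rho(M):=\E[d(R,M)]$. For (a), let $M$ minimize $\rho$, with ties broken in a fixed order. Then $\rho(M)\le\varepsilon$. Lemma~\ref{lem:key}, with $\beta=1$ and $a$ the indicator of $M\cap\Ncal$, gives $\FDP_\Ncal(M)\le\sigma(\Ncal)+\varepsilon$. This also holds if $M$ is empty. Averaging over the data proves (a).

For (b), each $i\in D$ has $\sigma_i\ge(1-\delta)/|D|$. Thus $\FDP_\Ncal(D)\le\sigma(\Ncal)/(1-\delta)$, which proves the FDR bound.

To bound the distance, let $Z(M)\ge0$ be the maximum of the left side of Lemma~\ref{lem:key} over $a\in[0,1]^M$ with $a(M)\le\delta|M|$, and put $Z(\emptyset):=0$. That lemma and the exchangeability of $R,R'$ give $\E[Z(R')]\le(1+\delta)\varepsilon/2$. Also $\E[\rho(R')]\le\varepsilon$. Hence some set $M$ satisfies
\[
Z(M)+\frac{\sqrt\varepsilon}2\rho(M)\le\frac{(1+\delta+\sqrt\varepsilon)\varepsilon}2=\frac{\delta^2}2.
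\]
In particular, $Z(M)\le\delta^2/2$ and $\rho(M)\le\frac{25}{16}\sqrt\varepsilon$. If $M=\emptyset$, then $\sigma([K])=\rho(M)<1-\delta$. This forces $D=\emptyset$, and we are done.

Otherwise, let $\tau_1\ge\dots\ge\tau_m$ be the shares of the elements of $M$. We claim that $k\tau_k\ge1-\delta$ for some $k>(1-\delta)m$. Suppose not, and let $a_k$ be the length of $(k-1,k]\cap((1-\delta)m,m]$. These weights sum to $\delta m$, so
\[
Z(M)\ge\sum_ka_k\Big(\frac1m-\tau_k\Big)>\int_{(1-\delta)m}^m\Big(\frac1m-\frac{1-\delta}t\Big)dt=\delta+(1-\delta)\log(1-\delta)\ge\frac{\delta^2}2,
\]
which is a contradiction.

Let $A$ consist of the $k$ elements of $M$ with the largest shares. Then $A\subseteq D$ and $d(M,A)<\delta$. Since $\sigma(A)\ge1-\delta$, we have $\sigma(D\setminus A)\le\delta$, and so $d(A,D)=|D\setminus A|/|D|\le\delta/(1-\delta)$. By the triangle inequality,
\[
\E[d(R,D)]\le\Big(\frac{25}{16}+\frac54+\frac{20}{11}\Big)\sqrt\varepsilon\le5\sqrt\varepsilon.\qedhere
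\]
\end{proof}

With a slightly smaller increase in the level, every discovery may be lost.

\begin{theorem}\label{thm:sharp}
Let $0<\varepsilon\le1/16$ and $0<\alpha\le\alpha'\le1/2$. Suppose that
\[
\text{(i)}\quad\alpha'<\frac\alpha{1-\sqrt\varepsilon+\varepsilon/2+\alpha}
\qquad\text{or}\qquad
\text{(ii)}\quad\alpha'<\alpha+\min\Big\{\frac\varepsilon8,\ \alpha\sqrt{\frac\varepsilon8}\Big\}.
\]
For arbitrarily large $n$, there are $K$ and an input $x$ with $n$ nonzero coordinates such that the following hold.
\begin{enumerate}
\item T-eBH at level $\alpha$ makes at least $(1-\varepsilon/2)n$ discoveries at $x$ in expectation.
\item Every deterministic procedure that is valid at level $\alpha'$ for compound e-values rejects nothing at $x$. So does every symmetric deterministic procedure that is valid at level $\alpha'$ for e-values.
\end{enumerate}
\end{theorem}

Together, Theorems~\ref{thm:derand} and~\ref{thm:sharp} show that the worst-case increase in level needed for derandomization has order $\min\{\varepsilon,\alpha\sqrt\varepsilon\}$. It equals $(1+o(1))\alpha\sqrt\varepsilon$ when $\varepsilon\to0$ and $\alpha/\sqrt\varepsilon\to0$.

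\begin{proof}
We specify $y_i=\alpha x_i/K$, with $y_i=0$ for $i>n$. Put $c:=(\alpha'/\alpha)K/(K-n)$. Suppose that one of the deterministic procedures rejects a set $M$ of size $m\ge1$. Proposition~\ref{prop:necessary} at level $\alpha'$ gives
\begin{equation}\label{eq:det}
|S|/m\le\max\{\alpha',\,c\,y(S)\}\qquad\text{for all }S\subseteq M.
\end{equation}
In the symmetric case, we have bounded $\bc(S)$ by adding all zero coordinates to $S$. In each of the two cases we exhibit a set $S$ that violates \eqref{eq:det}.

\emph{Case (i).} Put $\delta:=\sqrt\varepsilon-\varepsilon/2$ and $y_i:=(1-\delta)/i$ for $i\le n$. Then
\[
\sum_{j\le n}\min(y_i,y_j)\ge(1-\delta)\Big(1+\frac{n-i}n\Big),
\]
and hence
\[
L(n)\le\frac1n\sum_{l\ge0}\Big(\delta-\frac{(1-\delta)l}n\Big)_+\le\frac\delta n+\frac{\delta^2}{2(1-\delta)}.
\]
Since $\delta^2<\varepsilon(1-\delta)$, we have $L(n)\le\varepsilon/2$ for large $n$. This proves the first claim.

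Condition (i) says that $(\alpha'/\alpha)(1-\delta)<1-\alpha'$. Choose $K$ so large that $c(1-\delta)<1-\alpha'$. Let $S$ consist of the $\lfloor\alpha'm\rfloor+1$ largest indices in $M$, so that $|S|/m>\alpha'$. Each of these indices is at least $(1-\alpha')m$, whence
\[
c\,y(S)\le\frac{c(1-\delta)|S|}{(1-\alpha')m}<\frac{|S|}m.
\]
This contradicts \eqref{eq:det}.

\emph{Case (ii).} For $\delta_0:=1-\alpha/\alpha'$, condition (ii) gives $\delta_0(\alpha'+\delta_0)<\varepsilon/4$. Choose $\delta>\delta_0$ and a rational $\tau\in[\alpha'+\delta,1)$ with $\delta\tau\le\varepsilon/4$, and take $n$ such that $\tau n$ is an integer. Put $y_i:=1/n$ for $i\le(1-\tau)n$, and $y_i:=(1-\delta)/n$ for the remaining $i\le n$. Then $\Delta(n)=\delta\tau$, and Lemma~\ref{lem:miss} gives $L(n)\le\varepsilon/2$. This proves the first claim.

Choose $K$ so large that $c(1-\delta)<1$. Taking $S=M$ in \eqref{eq:det} shows that $m_1:=|M\cap[n]|>(1-\delta)n$. Now take $S:=\{i\in M:i>(1-\tau)n\}$, and put $s_1:=|S\cap[n]|$. Then
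\[
\frac{|S|}m\ge\frac{s_1}{m_1}>1-\frac{1-\tau}{1-\delta}\ge\alpha',
\qquad
c\,y(S)=\frac{c(1-\delta)s_1}n<\frac{s_1}{m_1}\le\frac{|S|}m.
\]
This again contradicts \eqref{eq:det}.
\end{proof}

\section{Conclusion}

The randomized improvements of e-BH can be given any desired degree of reproducibility on every dataset. Under the regularity conditions of Theorem~\ref{thm:sqrt}, instability $\varepsilon$ still allows a relative gain of order $\sqrt\varepsilon$ over e-BH, and no rounding scheme improves on the leading constant of T-eBH. In any model, the remaining randomness can be removed at a cost of order $\min\{\varepsilon,\alpha\sqrt\varepsilon\}$ in the level, and in the worst case no less will do.

Two constants remain open. We do not know whether the factor $4$ in Theorem~\ref{thm:opt} can be removed by an efficiently computable procedure. We also do not know the exact constant in the price of derandomization when $\alpha$ is of order $\sqrt\varepsilon$ or larger.

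\appendix

\section{Omitted proofs}\label{sec:omitted}

\subsection{Proof of Proposition~\ref{prop:necessary}}

We use the construction with which \citet{vw} bound symmetric e-merging functions. Fix $x$ and a nonempty set $S$.

In the compound case, put $N:=S$ and $z:=y(S)$. Let $X$ equal $x$ with probability $p$, and $0$ otherwise.

In the symmetric case, let $N\supseteq S$ attain $z:=\bc(S)$. With probability $p$, let $X$ be $x$ with its coordinates in $N$ permuted uniformly at random. Otherwise let $X=0$.

In both cases, take $\Ncal=N$. Then $\FDR\ge p\,\sigma(N)\ge p\,\sigma(S)$, where the second case uses symmetry. Moreover, $X/\mu$ satisfies the relevant assumption whenever $pz\le\mu\alpha$. Choosing $\mu=1$ and $p=\alpha/\max\{\alpha,z\}$ gives $\sigma(S)\le\max\{\alpha,z\}$.

For a proportional procedure, fix $z'>z$ and choose $p=\alpha/\max\{\alpha,z'\}$ and $\mu=pz'/\alpha\in(0,1]$. Then $p\,\sigma(S)\le\mu\alpha=pz'$. Letting $z'\downarrow z$ gives $\sigma(S)\le z$. \qed

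\subsection{Proof of Lemma~\ref{lem:budget}}

Both claims are immediate for $\ba$. For $\bc$, put $v_S:=\bc(S)/\alpha$ and define, for $v\ge0$,
\[
\Phi_S(v):=\max_{N\supseteq S}\sum_{j\in N}(v-x_j)=\sum_{j=1}^K(v-x_j)_+-\sum_{i\in S}(x_i-v)_+.
\]
This function is continuous and piecewise linear, with right derivative $|S\cup\{j:x_j\le v\}|$. For nonempty $S$, it is strictly increasing and its unique root is $v_S$. We also have $\Phi_\emptyset(v_\emptyset)=\Phi_\emptyset(0)=0$.

Under the hypothesis of (a), the second formula gives $\Phi_T\le\Phi_S$. Hence $v_S\le v_T$.

For (b), let $S\subseteq T$ and $i\notin T$, and put $t:=v_{S\cup\{i\}}-v_S\ge0$. Since $v_S\le v_T$, the right derivative of $\Phi_T$ at $v_T+u$ is at least that of $\Phi_S$ at $v_S+u$, for every $u\ge0$. Integrating over $u\in[0,t]$ gives
\[
\Phi_T(v_T+t)\ge\Phi_S(v_S+t)=(x_i-v_S-t)_+\ge(x_i-v_T-t)_+,
\]
where the equality restates $\Phi_{S\cup\{i\}}(v_S+t)=0$. Thus $\Phi_{T\cup\{i\}}(v_T+t)\ge0$, which means that
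\[
v_{T\cup\{i\}}-v_T\le t=v_{S\cup\{i\}}-v_S.
\]
This is submodularity. \qed

\end{document}
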